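# Sparse Orthonormal Transforms Over Sign-Symmetric Sources: The Price of Independence Is Exactly Two

Claude

*Autonomous unpublished manuscript*

***Abstract*— An orthonormal transform that makes the coefficients of a source independent need not be the sparsest one. We ask how much can be lost by using it, and answer exactly for sign-symmetric sources, which include all sources with independent symmetric coefficients. In every dimension and at every threshold, the basis of symmetry has at most twice the nonlinear approximation cost of the sparse orthonormal transform (SOT). Its mean squared error with 2n terms is at most twice that of any fixed orthonormal transform with n terms. None of these factors of two can be improved. The results rest on a new sharp inequality: a unit-variance weighted sum S of independent random signs satisfies E[min(S², 1)] ≥ 1/2, with equality exactly when it has two, three, or five nonzero weights of equal magnitude. For zero-mean independent coefficients without symmetry, the cost ratio can approach the dimension, but subtracting a suitable offset reduces it to at most four.**

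***Index Terms*— Sparse orthonormal transforms, independent components, nonlinear approximation, Karhunen–Loève transform, Rademacher sums.**

## I. Introduction

INDEPENDENCE and sparsity are two standard goals of transform design. Sezer, Guleryuz, and Altunbasak [1] pursue the second through the SOT, which minimizes distortion plus λ times the number of retained coefficients. They prove that the Karhunen–Loève transform (KLT) is an SOT for Gaussian sources, so the two goals agree there. They also examine a uniform distribution on a square, where the transform with independent coefficients has the *largest* cost among all rotations.

That example raises the question of this paper. If independence can be the worst choice, how bad can it be? A competing transform can be tuned to both the source and λ, and one might expect its advantage to grow with the dimension.

Related work falls into two categories. The first compares bases for particular source models. Bénichou and Saito [2] contrast sparsity and independence for a spike process. For Gaussian sources, Mallat and Zeitouni [3] conjectured that the KLT minimizes the best n-term error. Litvak and Tikhomirov [4] proved this up to a universal factor, and Gao, Ji, and Liu [5] obtained the factor $1+O(n^{-1/2})$ for retained energy. A comparison between 2n and n terms, with a distribution-dependent constant, appears in [4, Prop. 7.1].

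The second category uses symmetry alone. Donoho [6] showed that an orthonormal unconditional basis of a signal class attains the best approximation exponent among orthonormal bases. This is the closest precursor of our work, and we borrow its idea of averaging over signs. Three issues remain.

- *Size of the Loss:* Optimality of exponents does not determine the gain available from transform optimization. We show that the largest gain over sign-symmetric sources is exactly two.
- *Terms Versus Distortion:* Without regularity assumptions, errors at equal numbers of terms cannot be compared. We find the exact number of additional terms needed, and the exact distortion factor at that number.
- *Role of Symmetry:* We show that independence and zero mean alone give no dimension-free bound, and that an offset restores one.

The main step is a sharp inequality for sums of random signs, of the same kind as Szarek's $E|S|\ge 1/\sqrt2$ [7] and the Keller–Klein theorem $Pr(|S|\le1)\ge1/2$ [8]. Its proof uses Haagerup's way of averaging a product of cosines [9] and a band-limited majorant of Beurling–Selberg type [10]. Related Fourier smoothing is used in [8].

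Section II gives the definitions and states the inequality. Section III derives the transform comparisons, and Section IV concludes. The inequality is proved in Appendices I and II.

## II. Sign-Symmetric Sources

### A. Preliminaries

Let $x$ $(N\times1)$ be a random vector with finite second moments. Let $\mathbf G$ $(N\times N)$ be a nonrandom orthonormal transform with columns $g_j$. We write $y_+=\max(y,0)$, and $\epsilon_1,\epsilon_2,\ldots$ denote independent signs, each uniform on $\{-1,1\}$.

*Definition 1 (Cost and SOT [1]):* For $\lambda\ge0$, the nonlinear approximation cost is

$$\mathcal C(\mathbf G,\lambda)=E\big[\min_\alpha\{\|x-\mathbf G\alpha\|^2+\lambda\|\alpha\|_0\}\big]=\sum_{j=1}^N E[\min((g_j^Tx)^2,\lambda)].\tag{1}$$

An SOT, $\mathbf G_\lambda$, is an orthonormal minimizer of this cost.

*Definition 2 (n-Term Distortion):* Let $\sigma_n(y)$ be the sum of all but the $n$ largest of $y_1^2,\ldots,y_N^2$, with $\sigma_n=0$ for $n\ge N$. The best n-term distortion is $\mathcal D(\mathbf G,n)=E[\sigma_n(\mathbf G^Tx)]$.

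*Definition 3 (Sign Symmetry):* The source is sign-symmetric in an orthonormal basis $\mathbf B$, with columns $b_i$, if negating any one component of $\mathbf B^Tx$ preserves the distribution of that vector.

*Remark:* Independent symmetric coefficients satisfy this definition. More generally, the magnitudes may depend on each other in any way, provided the signs are independent and uniform given the magnitudes. The coefficients are uncorrelated, so $\mathbf B$ is a KLT. If the covariance eigenvalues are distinct, it is the only KLT up to signs and ordering.

### B. The Cost of a Single Coefficient

Given the magnitudes in $\mathbf B$, each coefficient in another basis is a weighted sum of signs. The following result determines how cheap such a coefficient can be.

*Proposition 1 (Truncated Energy):* Let $S=\sum_{i=1}^m a_i\epsilon_i$, where the $a_i$ are nonzero and $\sum_i a_i^2=1$. Then

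$$E[\min(S^2,1)]\ge\tfrac12.\tag{2}$$

Equality holds if and only if $m\in\{2,3,5\}$ and all $|a_i|$ are equal.

*Proof:* See Appendices I and II. ∎

*Remark:* Since $E[S^2]=1$, (2) is equivalent to $E|S^2-1|\le1$. Hence, for any $F:\{-1,1\}^m\to[-1,1]$, the matrix with zero diagonal and off-diagonal entries $E[F(\epsilon)\epsilon_i\epsilon_j]$ has operator norm at most one. Indeed, its quadratic form at $a$ is $E[F(\epsilon)(S^2-1)]$.

*Discussion:* A weaker constant is easy to obtain, since $E[S^4]\le3$ gives the lower bound $1-1/\sqrt2\approx0.293$. The sharp value is more delicate. Besides the three extremal cases, eight equal weights give $0.508$ and the Gaussian limit gives $0.516$. Integrating the best possible tail bounds cannot yield (2) either. The infimum of $Pr(S^2>t)$ over all weights is at most $1/2$ for $t>0$ and at most $1/4$ for $t\ge1/3$.

## III. Main Results

### A. SOT vs. the Basis of Symmetry

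*Proposition 2 (Cost):* Suppose $x$ is sign-symmetric in $\mathbf B$. Then, for every $\lambda\ge0$,

$$\mathcal C(\mathbf B,\lambda)\le2\,\mathcal C(\mathbf G_\lambda,\lambda).\tag{3}$$

More generally, let $\psi$ be concave and nondecreasing on $[0,\infty)$ with $\psi(0)=0$. For every orthonormal $\mathbf G$,

$$\sum_iE[\psi((b_i^Tx)^2)]\le2\sum_jE[\psi((g_j^Tx)^2)].\tag{4}$$

*Proof:* Change coordinates so that $\mathbf B=\mathbf 1$, the identity. After conditioning on the magnitudes we may assume $x_i=r_i\epsilon_i$ with fixed $r_i$. Then $g_j^Tx=\sqrt{v_j}\,S_j$, where $v_j=\sum_i\mathbf G_{i,j}^2r_i^2$ and $S_j$ is a sum as in Proposition 1, chosen arbitrarily if $v_j=0$.

The assumptions on $\psi$ give $\psi(vt)\ge\psi(v)\min(t,1)$ for $v,t\ge0$. By Proposition 1 and concavity,

$$E[\psi((g_j^Tx)^2)]\ge\tfrac12\psi(v_j)\ge\tfrac12\sum_i\mathbf G_{i,j}^2\,\psi(r_i^2).$$

The rows of $\mathbf G$ have unit norm, so summing over $j$ gives (4). The choice $\psi(t)=\min(t,\lambda)$ gives (3). ∎

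*Remark:* The SOT may change with λ, while $\mathbf B$ satisfies (3) at all levels at once. For a sign-symmetric source with distinct covariance eigenvalues, the KLT is therefore within a factor of two of every SOT, however far the source is from Gaussian.

### B. Best n-Term Approximation

*Proposition 3 (Terms and Distortion):* Suppose $x$ is sign-symmetric in $\mathbf B$. For every orthonormal $\mathbf G$ and every integer $n\ge1$,

$$\mathcal D(\mathbf B,2n)\le2\,\mathcal D(\mathbf G,n).\tag{5}$$

*Proof:* We may assume $2n<N$ and, as before, $\mathbf B=\mathbf 1$ and $x_i=r_i\epsilon_i$ with fixed $r_i$. Let λ be the $2n$-th largest of the $r_i^2$. Every vector $y$ satisfies $\sigma_n(y)+n\lambda\ge\sum_j\min(y_j^2,\lambda)$. Proposition 2 then gives

$$E[\sigma_n(\mathbf G^Tx)]+n\lambda\ge\tfrac12\sum_i\min(r_i^2,\lambda)=\tfrac12\sigma_{2n}(r)+n\lambda.$$

Cancel $n\lambda$ and average over the magnitudes. ∎

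*Corollary 4 (Signal Classes):* Let $\Theta\subset\mathbb R^N$ be closed under sign changes of coordinates. For every orthonormal $\mathbf G$, $n\ge1$, and $\lambda\ge0$,

$$\sup_{\theta\in\Theta}\sigma_{2n}(\theta)\le2\sup_{\theta\in\Theta}\sigma_n(\mathbf G^T\theta),$$

$$\sup_{\theta\in\Theta}\sum_i\min(\theta_i^2,\lambda)\le2\sup_{\theta\in\Theta}\sum_j\min((g_j^T\theta)^2,\lambda).$$

*Proof:* Apply Propositions 2 and 3 to $x_i=\theta_i\epsilon_i$, and bound the averages by suprema. ∎

*Remark:* This is a form of Donoho's principle [6] with exact constants, as the next examples show. The sums in the second inequality are the ideal denoising risks of [11] at noise variance λ.

### C. Extremal Sources

*Proposition 5 (Sharpness):* Among sources with independent symmetric coefficients, the factor 2 in (3) cannot be reduced. For each $n\ge1$, the factor 2 in (5) cannot be reduced, and $2n$ cannot be replaced by $2n-1$ with any finite factor.

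*Proof:* Let $x$ be uniform on $\{-1,1\}^N$, let $\mathbf B=\mathbf 1$, and consider the orthonormal blocks

$$\mathbf W_2=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
\mathbf W_4=\frac1{\sqrt3}\begin{bmatrix}0&1&1&1\\1&0&1&-1\\1&-1&0&1\\1&1&-1&0\end{bmatrix}.$$

First let $N=2n$ and let $\mathbf G$ be block diagonal with blocks $\mathbf W_2$. The squared coefficients in each block are 2 and 0, in some order. Thus $\mathcal C(\mathbf G,1)=n$ and $\mathcal C(\mathbf B,1)=2n$. Also $\mathcal D(\mathbf G,n)=0$, while $\mathcal D(\mathbf B,2n-1)=1$.

Next let $N=4n$ and use blocks $\mathbf W_4$. In each block, $\sqrt3$ times the coefficients are four odd integers whose squares sum to 12. The squared coefficients are therefore $3,\frac13,\frac13,\frac13$, in some order. Hence $\mathcal D(\mathbf G,n)=n$ and $\mathcal D(\mathbf B,2n)=2n$. ∎

*Remark:* Adding weak independent Gaussian noise with distinct variances changes these quantities arbitrarily little. The constants thus remain optimal for smooth densities with a unique KLT.

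### D. Sources Without Symmetry

Here a subscript on $\mathcal C$ identifies the source.

*Proposition 6 (Asymmetric Sources):*

1) Over nonzero sources in $\mathbb R^N$ with independent zero-mean coordinates, the supremum of $\mathcal C_x(\mathbf 1,1)/\min_{\mathbf G}\mathcal C_x(\mathbf G,1)$ is $N$.
2) If $\mathbf B^Tx$ has independent components, then for each λ there is a nonrandom vector $\mu$ such that $\mathcal C_{x-\mu}(\mathbf B,\lambda)\le4\,\mathcal C_x(\mathbf G_\lambda,\lambda)$.

*Proof:* 1) By (1), the cost of every orthonormal transform lies between $E[\min(\|x\|^2,1)]$ and $N$ times that number. This gives the upper bound.

For the lower bound, let each $x_i$ equal $-1$ with probability $1-p$ and $(1-p)/p$ with probability $p\le1/2$. The identity has cost $N$. A transform with a constant first column has cost at most $(1-p)^N+N(1-(1-p)^N)$, which tends to 1 as $p\to0$.

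2) Let $x'$ be an independent copy of $x$. Let $\alpha,\alpha'$ be the optimal coefficient vectors of $x,x'$ in $\mathbf G_\lambda$, with residuals $e,e'$. Independence gives $E\|e-e'\|^2\le2E\|e\|^2$, and $\|\alpha-\alpha'\|_0\le\|\alpha\|_0+\|\alpha'\|_0$. Since $x-x'$ is sign-symmetric in $\mathbf B$,

$$\mathcal C_{x-x'}(\mathbf B,\lambda)\le2\,\mathcal C_{x-x'}(\mathbf G_\lambda,\lambda)\le4\,\mathcal C_x(\mathbf G_\lambda,\lambda).$$

Some value $\mu$ of $x'$ does at least as well as the average on the left. ∎

## IV. Conclusion

Independent coefficients can fail to be the sparsest, but for sign-symmetric sources the worst loss in cost is exactly a factor of two. A larger gain over the basis of symmetry requires more than one fixed orthonormal transform, for example the signal-dependent classification of [1], which our bounds do not cover. The extremal sources of Section III-C are bimodal. We have not determined the best constant for unimodal coefficients, such as those of the uniform example that prompted the question.

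## Appendix I
## Proof of Proposition 1: Large Leading Weights

Write $\tau(y)=\min(y^2,1)$. Assume $a_1\ge\cdots\ge a_m>0$, put $a_i=0$ for $i>m$, and let $s_k=a_1+\cdots+a_k$. For two, three, and five equal weights, $E[\tau(S)]$ equals, respectively,

$$\tfrac12,\qquad\tfrac34\cdot\tfrac13+\tfrac14=\tfrac12,\qquad\tfrac58\cdot\tfrac15+\tfrac38=\tfrac12.$$

We prove the remaining assertions by induction on $m$, the case $m=1$ being immediate. If $R$ is a weighted sum of fewer than $m$ signs with variance $v$, the induction hypothesis and scaling give

$$E[\min(R^2,u)]\ge u/2,\qquad0\le u\le v.\tag{6}$$

In each of the four cases below, we assume that the earlier cases do not apply. In the case concerning $s_k$, we put $R=\sum_{i>k}a_i\epsilon_i$, $r=|R|$, and $v=E[R^2]$. Lower bounds on sums of squares follow from the Cauchy–Schwarz inequality.

### A. The Case $s_1^2\ge1/2$

We have $2E[\tau(S)]=E[\tau(a_1+r)+\tau(a_1-r)]$. The bracket is at least $\min(1,2a_1^2+2r^2)=1$, which proves (2).

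The bracket equals 1 only if $r=a_1$, or if $r=0$ and $a_1^2=1/2$. Since $v=1-a_1^2$, equality in (2) forces $a_1^2=1/2$ and $r\equiv a_1$. A nonzero sum of constant modulus has just one term, so $m=2$ and the weights are equal.

### B. The Case $s_2^2\ge3/2$

With $d=a_1-a_2$,

$$4E[\tau(S)]=1+E[\tau(d+r)+\tau(d-r)+\tau(s_2-r)].$$

The bracket is at least $\min(1,\,2d^2+2r^2+(s_2-r)^2)$. This minimum is 1 because $2r^2+(s_2-r)^2\ge\frac23s_2^2\ge1$.

The bracket equals 1 only if $r=0$, or if $d=0$, $s_2^2=3/2$, and $r^2=1/6$. However, $v>0$ because $a_1^2<1/2$, and $v=1/4$ when $d=0$ and $s_2^2=3/2$. Hence (2) is strict.

### C. The Case $s_3^2\ge5/2$

Put $s=s_3$ and $z_j=s-2a_{4-j}$ for $j=1,2,3$, so that $z_1+z_2+z_3=s$. The exclusion of the previous cases gives

$$0<z_3\le z_2\le z_1=2s_2-s<1,\qquad(s-z_1)^2=4(s-s_2)^2>\tfrac12.$$

Let $Q=\sum_jz_j^2$ and $u=(1-Q)_+$. We have $Q\ge s^2/3\ge5/6$ and $Q+s^2=4(1-v)$. It follows that $u\le\min(v,1/6)$. Averaging over the first three signs gives $8E[\tau(S)]=1+E[F(r)]$, where

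$$F(r)=\tau(s-r)+\sum_{j=1}^3\big(\tau(z_j+r)+\tau(z_j-r)\big).$$

We claim that

$$F(r)\ge\min(1+2Q+4r^2,\;3+2u)=3-2u+4\min(r^2,u),\tag{7}$$

with strict inequality for $r>0$. Note that $3+2u=\max(3,5-2Q)\le10/3$. The strict inequality therefore holds if $F>10/3$, or if both $F>3$ and $F+2Q>5$.

Let $p$ be the number of indices with $z_j+r\ge1$. If $p\le2$, then $r<1$ and $|z_j-r|<1$ for all $j$.

*1) p = 0:* Here $F=2Q+4r^2+[2r^2+\tau(s-r)]$. The bracket is at least $\min(1+2r^2,\frac23s^2)$, which proves the claim.

*2) p = 1:* Here

$$F\ge1+(s-z_1)^2+\tau(s-r)+4r^2+(z_1-r)^2.$$

If $\tau(s-r)<1$, then $F\ge\frac32+\frac45s^2>10/3$. Otherwise, use $4r^2+(z_1-r)^2\ge\frac12(z_1+r)^2\ge\frac12$. This gives $F\ge\frac52+(s-z_1)^2>3$ and

$$F+2Q\ge\tfrac52+2(s-z_1)^2+2z_1^2\ge\tfrac52+s^2\ge5.$$

Equality throughout would require both $z_1=3/4$ and $z_1=s/2$, which is impossible.

*3) p = 2:* Here

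$$F=2+2z_3^2+\tau(s-r)+2r^2+(z_1-r)^2+(z_2-r)^2.$$

If $\tau(s-r)<1$, then $F\ge2+\frac23s^2>10/3$. Otherwise $F\ge3+2z_3^2+\frac14(s-z_3)^2>3$, and

$$F+2Q\ge3+4z_3^2+\tfrac54(s-z_3)^2\ge3+\tfrac{20}{21}s^2>5.$$

*4) p = 3:* Since $z_3\le s/3$,

$$F\ge3+\tau(s-r)+\tau(z_3-r)\ge3+\min\big(1,\tfrac12(s-z_3)^2\big)\ge3+\tfrac59.$$

This proves (7). Together with (6) it gives $E[F(r)]\ge3$, which is (2). Equality forces $R=0$ and $F(0)=1+2Q=3$. Then $m=3$ and $s^2=3$, so the weights are equal.

### D. The Case $s_5^2\ge19/4$

Put $\alpha=s_5/5$, $\delta_i=a_i-\alpha$ for $i\le5$, and $\beta=\sum_i\delta_i^2$. Then $\sum_i\delta_i=0$, $0.19\le\alpha^2\le0.2$, and

$$\eta:=\beta+v=1-5\alpha^2\le1/20.$$

Write $S=\alpha J+W$, where $J=\sum_{i\le5}\epsilon_i$, $W=U+R$, and $U=\sum_{i\le5}\delta_i\epsilon_i$. By symmetry we may condition on $J>0$. The values $J=1,3,5$ then have probabilities $\frac58,\frac5{16},\frac1{16}$. In these three cases $U$ equals $-2(\delta_i+\delta_j)$ for a uniform pair, $-2\delta_i$ for a uniform index, and 0.

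We use $E[R^4]\le3v^2$, $\beta^2/5\le\sum_i\delta_i^4\le\beta^2$, and the identities

$$\sum_{i<j}(\delta_i+\delta_j)^2=3\beta,\qquad\sum_{i<j}(\delta_i+\delta_j)^4=3\beta^2-3\sum_i\delta_i^4.$$

They give $E[W\mid J]=0$, $E[W^2\mid J=1]=1.2\beta+v$, and

$$\begin{aligned}
E[W^4\mid J=1]&\le3.84\beta^2+7.2\beta v+3v^2\le\eta(4.2\beta+3v),\\
E[W^4\mid J=j]&\le3.2\beta^2+4.8\beta v+3v^2\le\eta(3.2\beta+3v),\quad j=3,5.
\end{aligned}\tag{8}$$

Next, for all real $w$,

$$\tau(\alpha+w)\ge(\alpha+w)^2-1.4w^4,\quad\tau(3\alpha+w)\ge1-7w^4,\quad\tau(5\alpha+w)\ge1-w^4.\tag{9}$$

The last bound holds because $5\alpha>2$. For the first two, consider the ratio $((\xi+w)^2-1)/w^4$, whose stationary points solve $w^2+3\xi w+2(\xi^2-1)=0$. The worst case of the first bound is $\xi=1/\sqrt5$ with $w>0$, where the maximum is $1.371\ldots$. The worst case of the second is $\xi=3\sqrt{0.19}$, where the minimum is $-6.88\ldots$.

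Combining (8) and (9),

$$\begin{aligned}
E[\tau(S)]&\ge\tfrac58(\alpha^2+1.2\beta+v)+\tfrac38-\tfrac78\eta(4.2\beta+3v)-\tfrac94\eta(3.2\beta+3v)\\
&\ge\tfrac12+\tfrac58\beta+\tfrac12v-\eta(11\beta+9.4v)\\
&\ge\tfrac12+0.03\,\eta.
\end{aligned}$$

This proves (2). Equality forces $\eta=0$, that is, five equal weights.

## Appendix II
## Proof of Proposition 1: The Remaining Weights

We may now assume $s_\nu/\nu\le A_\nu$ for every $\nu$, where

$$A_1=\sqrt{1/2},\quad A_2=\sqrt{3/8},\quad A_3=\sqrt{5/18},\quad A_5=\sqrt{0.19},\tag{10}$$

and $A_\nu=\nu^{-1/2}$ otherwise. Put $f(y)=(1-y^2)_+=1-\tau(y)$. We show that $E[f(S)]<1/2$ in three steps.

### A. A Trigonometric Majorant

Let $K(y)=(\sin(2\pi y)/(2\pi y))^2$, $Z=\frac14+\frac12\mathbb Z$, and $Z_0=\{\pm\frac14,\pm\frac34\}$. Define

$$M(y)=\sum_{z\in Z_0}\big[1-z^2-2z(y-z)\big]K(y-z).$$

The bracket equals $1-y^2+(y-z)^2$. Using the standard identity $\sum_{z\in Z}K(y-z)=1$, we obtain

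$$M(y)-f(y)=\frac{\cos^2(2\pi y)}{4\pi^2}\Big[4-|1-y^2|\sum_z(y-z)^{-2}\Big].$$

Here the sum is over $Z_0$ if $|y|>1$, and over $Z\setminus Z_0$ if $|y|<1$. By convexity, each summand is at most $2\int_{z-1/4}^{z+1/4}(y-w)^{-2}dw$. In either case these integrals add up to $4/|1-y^2|$. Hence $M\ge f\ge0$. The same formula shows that $M(y)=O(y^{-2})$.

The Fourier transform of $K$ is $\hat K(t)=\frac12(1-|t|/(4\pi))_+$, and that of $yK(y)$ is $i\hat K'(t)$. Thus $\hat M$ is even, vanishes for $|t|\ge4\pi$, and for $0\le t\le4\pi$ equals

$$\hat M(t)=\sum_{z\in\{1/4,\,3/4\}}\Big[(1-z^2)\Big(1-\frac t{4\pi}\Big)\cos tz+\frac z{2\pi}\sin tz\Big].$$

Poisson summation yields

$$f(y)\le\sum_{j\in\mathbb Z}M(y+4j)=\frac{11}{32}+\sum_{k=1}^7c_k\cos\frac{k\pi y}2,\qquad c_k=\tfrac12\hat M(k\pi/2).$$

To six decimals,

$$(c_1,\ldots,c_7)=(0.514936,\ 0.188852,\ -0.018657,\ -0.039789,\ 0.004059,\ 0.012076,\ -0.001844).$$

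Let $\phi_k=E[\cos(k\pi S/2)]=\prod_i\cos(k\pi a_i/2)$. It suffices to prove

$$\sum_{k=1}^7c_k\phi_k<\frac5{32}=0.15625.\tag{11}$$

### B. Bounds on the Products

Put $h_k(a)=|\cos(k\pi a/2)|^{1/a^2}$. As in [9], the weighted arithmetic–geometric mean inequality gives

$$|\phi_k|\le\sum_{i=1}^m a_i^2h_k(a_i).\tag{12}$$

For $k=2,3,4$ we need the following one-sided bounds, which use (10):

$$\begin{aligned}
\phi_2&\le\sum_{0<a_i\le1/2}a_i^2h_2(a_i)+0.156\sum_i(a_i-0.5)_+,\\
-\phi_3&\le0.0001+0.15\sum_i(a_i-0.35)_+,\\
-\phi_4&\le0.002+0.58\sum_i(a_i-0.35)_+.
\end{aligned}\tag{13}$$

To prove them, fix $k$, put $t=k\pi/2$, and let $\nu$ count the weights larger than $1/k$. Since $ta_i<3\pi/2$ for all $i$, we have $(-1)^\nu\phi_k\ge0$. For $k=3,4$, only odd $\nu$ therefore need attention. For $k=2$ we have $\nu\le3$, and (12) covers $\nu=0$, which leaves $\nu=2$.

Let $q(y)=|\cos y|e^{y^2/2}$. This function is at most 1 on $[0,\pi/2]$. It is log-concave on $(\pi/2,3\pi/2)$, where $(\log q)''=-\tan^2y$. With $\bar a=s_\nu/\nu$, Jensen's inequality gives

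$$|\phi_k|=e^{-t^2/2}\prod_iq(ta_i)\le\Gamma(\bar a),$$

where

$$\Gamma(a)=e^{-t^2/2}q(ta)^\nu=|\cos ta|^\nu e^{-t^2(1-\nu a^2)/2}.$$

For $k=4$ and $\nu=1$, this bound is at most $e^{-\pi^2}<0.002$. For $k=4$ and $\nu\ge9$, we have $1/4<\bar a\le1/3$ and $\nu\bar a^2\le1$, so it is at most $2^{-9}<0.002$. For $k=3$ we have $\nu\le8$.

Table I lists all remaining pairs $(k,\nu)$. Each satisfies $tA_\nu<5\pi/4$. On $[\pi/2,5\pi/4]$,

$$q'=e^{y^2/2}(\sin y-y\cos y)>0,\qquad q''=e^{y^2/2}(2y\sin y-y^2\cos y)>0.$$

Hence Γ is increasing and convex on $[1/k,A_\nu]$. Take $b=0.5$ for $k=2$ and $b=0.35$ for $k=3,4$. Bounding Γ by its chord on $[b,A_\nu]$, and using $\nu(\bar a-b)_+\le\sum_i(a_i-b)_+$, gives

$$\Gamma(\bar a)\le\Gamma(b)+\gamma\sum_i(a_i-b)_+,\qquad\gamma=\frac{\Gamma(A_\nu)}{\nu(A_\nu-b)}.$$

The values in Table I now establish (13).

**TABLE I. Upper Bounds for the Chord Estimates**

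| $(k,\nu)$ | $\Gamma(b)$ | $\Gamma(A_\nu)$ | $\gamma$ |
|---|---|---|---|
| (2, 2) | 0 | 0.0349 | 0.156 |
| (3, 1) | 0.0001 | 0.0039 | 0.011 |
| (3, 3) | 0.0001 | 0.0779 | 0.147 |
| (3, 5) | 0.0001 | 0.0125 | 0.030 |
| (3, 7) | 0.0001 | 0.0001 | 0.001 |
| (4, 3) | 0.0001 | 0.0357 | 0.068 |
| (4, 5) | 0.0001 | 0.2457 | 0.573 |
| (4, 7) | 0.0015 | 0.1005 | 0.514 |

### C. Reduction to One Variable

Use (12) for $k=1,5,6,7$ and (13) for $k=2,3,4$. Since $\sum_ia_i^2=1$,

$$\sum_{k=1}^7c_k\phi_k\le\sum_{i=1}^ma_i^2H(a_i),\qquad H=T+c_5h_5+c_6h_6+|c_7|h_7+L,\tag{14}$$

where

$$T(a)=c_1h_1(a)+c_2h_2(a)1_{\{a\le1/2\}},$$

$$L(a)=10^{-4}+\frac{0.026(a-0.35)_++0.03(a-0.5)_+}{a^2}.$$

It remains to show that $H<0.15625$ on $(0,1/\sqrt2]$. Monotonicity reduces this to finitely many evaluations.

Write $h_k(a)=\exp(-t^2\ell(ta))$, where $t=k\pi/2$ and $\ell(y)=-y^{-2}\log|\cos y|$. The function $\ell$ increases on $(0,\pi/2)$, because $-\log\cos y$ has nonnegative Taylor coefficients. For $j\ge1$ it increases on $(j\pi,j\pi+\pi/2)$, because $\ell(j\pi+y)=\ell(y)\,(y/(j\pi+y))^2$. It decreases on $(j\pi-\pi/2,j\pi)$, where it is a product of positive decreasing factors.

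Consequently, the maximum of $h_k$ on an interval is 1 if the interval contains a positive multiple of $2/k$, and is an endpoint value otherwise. At zero we use the limit $e^{-t^2/2}$. In particular, $T$ is decreasing. Differentiation shows that $L$ is nondecreasing on $(0,1/\sqrt2]$.

Table II applies these rules. Each entry is an upper bound for the indicated term on the *whole* interval.

**TABLE II. Upper Bounds for the Terms of $H$, in Units of $10^{-5}$**

| Interval | $T$ | $c_5h_5$ | $c_6h_6$ | $\lvert c_7\rvert h_7$ | $L$ | Sum |
|---|---|---|---|---|---|---|
| 0–0.28 | 15133 | 1 | 225 | 181 | 10 | 15550 |
| 0.28–0.31 | 14442 | 24 | 938 | 185 | 10 | 15599 |
| 0.31–0.32 | 14283 | 52 | 1119 | 128 | 10 | 15592 |
| 0.32–0.325 | 14227 | 71 | 1174 | 91 | 10 | 15573 |
| 0.325–0.33 | 14198 | 94 | 1203 | 75 | 10 | 15580 |
| 0.33–0.34 | 14168 | 150 | 1208 | 60 | 10 | 15596 |
| 0.34–0.35 | 14108 | 213 | 1188 | 36 | 10 | 15555 |
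| 0.35–0.358 | 14046 | 264 | 1092 | 20 | 173 | 15595 |
| 0.358–0.365 | 13995 | 305 | 977 | 12 | 303 | 15592 |
| 0.365–0.372 | 13949 | 341 | 861 | 7 | 424 | 15582 |
| 0.372–0.38 | 13903 | 373 | 740 | 4 | 551 | 15571 |
| 0.38–0.39 | 13848 | 398 | 605 | 2 | 694 | 15547 |
| 0.39–0.41 | 13778 | 406 | 451 | 1 | 939 | 15575 |
| 0.41–0.45 | 13633 | 399 | 219 | 1 | 1294 | 15546 |
| 0.45–0.50 | 13318 | 275 | 25 | 47 | 1570 | 15235 |
| 0.50–0.55 | 12875 | 102 | 89 | 169 | 2225 | 15460 |
| 0.55–0.58 | 12363 | 17 | 392 | 185 | 2502 | 15459 |
| 0.58–0.60 | 12017 | 2 | 671 | 183 | 2649 | 15522 |
| 0.60–0.615 | 11769 | 2 | 872 | 161 | 2744 | 15548 |
| 0.615–0.63 | 11573 | 11 | 1037 | 135 | 2827 | 15583 |
| 0.63–0.65 | 11368 | 42 | 1174 | 106 | 2922 | 15612 |
| 0.65–0.67 | 11081 | 96 | 1208 | 67 | 3000 | 15452 |
| 0.67–$1/\sqrt2$ | 10775 | 226 | 1208 | 35 | 3110 | 15354 |

Every sum is less than 15625. By (14), inequality (11) holds, so (2) is strict under (10). Together with Appendix I, this completes the induction and identifies all cases of equality. ∎

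## References

[1] O. G. Sezer, O. G. Guleryuz, and Y. Altunbasak, "Approximation and compression with sparse orthonormal transforms," *IEEE Trans. Image Process.*, vol. 24, 2015, doi: 10.1109/TIP.2015.2414879.

[2] B. Bénichou and N. Saito, "Sparsity vs. statistical independence in adaptive signal representations: A case study of the spike process," arXiv:math/0104083, 2001.

[3] S. Mallat and O. Zeitouni, "A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction," arXiv:1109.0489, 2011.

[4] A. E. Litvak and K. Tikhomirov, "Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis," *Ann. Appl. Probab.*, vol. 28, pp. 2083–2104, 2018.

[5] M. Gao, Z. Ji, and C. Liu, "A correlation-gap bound for nonlinear Gaussian PCA," arXiv:2607.15035, 2026.

[6] D. L. Donoho, "Unconditional bases are optimal bases for data compression and for statistical estimation," *Appl. Comput. Harmon. Anal.*, vol. 1, pp. 100–115, 1993.

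[7] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, pp. 197–208, 1976.

[8] N. Keller and O. Klein, "Proof of Tomaszewski's conjecture on randomly signed sums," *Adv. Math.*, vol. 407, 2022.

[9] U. Haagerup, "The best constants in the Khintchine inequality," *Studia Math.*, vol. 70, pp. 231–283, 1981.

[10] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, pp. 183–216, 1985.

[11] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, pp. 425–455, 1994.
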